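# The limits of primal and dual decision rules in multistage robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Primal decision rules supply feasible policies for multistage robust linear programs, and dual decision rules bound their suboptimality. We ask how small a gap can be guaranteed if the rules may have any form of polynomial size and unlimited time is spent on finding them. We study $T$-stage problems with fixed recourse whose right-hand side uncertainty ranges over a product of polytopes containing the nominal scenario. The error is measured by the factor by which the uncertainty set must be shrunk. Treating each stage separately loses at most a factor $T$. We prove that the factor $T^{1-\varepsilon}$ is PSPACE-hard to achieve for every $\varepsilon>0$. For cubes centered at the nominal scenario, the same holds under quasi-polynomial reductions. Unless PSPACE collapses to the second level of the polynomial hierarchy (or, for cubes, is contained in its quasi-polynomial analogue), no policies or lower-bound certificates of polynomial size can improve the exponent of $T$.

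**Keywords** Decision rules · robust optimization · error bounds · hardness of approximation · interactive proofs

## 1 Introduction

Adjustable robust linear programs are NP-hard even with two stages [2], and multistage problems are believed to be much harder. Shapiro and Nemirovski [22] make this case for stochastic programs. The classical PSPACE-hardness results, however, concern discrete decisions [7, 19] or decision-dependent probabilities [9]. They say little about linear models with continuous decisions, especially if one is willing to protect against only a small multiple of the uncertainty set.

The standard way to simplify such models is to restrict the form of the policy. Ben-Tal et al. [2] use linear decision rules, and later work admits polynomial [4], lifted [12] and additive [14] rules. Kuhn, Wiesemann and Georghiou [16] obtain lower bounds by restricting the dual variables as well. When the resulting gap is large they recommend richer rules, and for robust problems they raise the question of the best distribution for the dual bound. Further lower bounds are developed in [8, 15]. For problems with $k$ nonnegative uncertain right-hand sides, a priori guarantees of order $\sqrt k$ are due to Bertsimas and Goyal [3] for two stages and to Thomä et al. [28] for many stages. The inapproximability results closest to ours concern two stages. They include the nearly logarithmic bound of Feige et al. [11], which linear rules match on budget sets [10], and the results on set containment in [17].

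These results leave open whether sufficiently good decision rules could always close the gap. NP-hardness is no obstacle. Every two-stage problem has an optimal policy and an exact lower-bound certificate of polynomial size, and the only difficulty is to find them. In this paper we show that with many stages even very inaccurate objects of this kind fail to exist, unless complexity classes collapse. Our results concern fixed recourse, right-hand side uncertainty and a product of $T$ polytopes containing the origin. The quantity to be approximated is the largest multiple of the uncertainty set against which the constraints can be enforced.

- Adding up the solutions of $T$ two-stage problems loses at most a factor $T$. We prove that the factor $T^{1-\varepsilon}$ is PSPACE-hard for every $\varepsilon>0$ (Theorem 2). In this reduction the origin is a vertex of the uncertainty set.
- Our main result gives the same factor for centered cubes, under reductions that run in time $n^{O(\log n)}$ (Theorem 3).
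- Under the corresponding complexity assumptions, the exponent of $T$ is therefore optimal among all policies of polynomial size, all efficiently verifiable lower bounds, and all polynomial-time methods that call an integer programming solver (Theorem 4).

The main obstacle is convexity. The optimal value is subadditive over the stages, so a gap of nearly $T$ requires every stage to matter about equally. Nature must be able to exploit all $T$ stages in one case, and only very few stages of its own choosing in the other. We achieve this with an interactive proof that stays sound when the prover controls almost all of the verifier's coins. For centered cubes, nature can also profit from scenarios that are only faintly correlated with a transcript of this proof. We handle these by list decoding inside a linear program.

Section 2 introduces the model and establishes the factor $T$. Section 3 constructs the interactive proof. Sections 4 and 5 turn it into robust programs with polyhedral and box uncertainty, respectively, and Section 6 draws the consequences for decision rules.

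**Notation** The vector of ones is $e$, and vector inequalities hold componentwise. The *size* of an instance is its bit length. For a finite set $\mathbb F$ and $S\subset\mathbb F$, the vector $\mathbf 1_S\in\mathbb R^{\mathbb F}$ is the indicator of $S$. We write $\Sigma_2\mathrm{TIME}(f)$ for the languages decidable in time $O(f)$ with existential guesses followed by universal ones, and $\Sigma_2^p$ for the polynomial-time version.

## 2 Multistage robust programs with fixed recourse

In stage $t=1,\dots,T$ the decision maker observes $\xi_t\in\Xi_t$ and selects $x_t(\xi^t)$, where $\xi^t=(\xi_1,\dots,\xi_t)$. Each $\Xi_t$ is a polytope that is given by rational inequalities and contains the origin. We set $\Xi=\Xi_1\times\dots\times\Xi_T\subset\mathbb R^k$. For rational matrices $A_t$ and $B_t$ we consider

$$
\begin{array}{ll}
\text{minimize} & z\\
\text{subject to} & z\ge 0,\quad A_0x_0+\displaystyle\sum_{t=1}^T\big(A_tx_t(\xi^t)+B_t\xi_t\big)\le z\,e\quad\forall\,\xi\in\Xi .
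\end{array}\tag{$\mathcal{RP}$}
$$

Its optimal value is denoted by $z^*$.

To interpret $\mathcal{RP}$, take any system of linear inequalities with fixed recourse, possibly including a cost bound, that is strictly feasible for $\xi=0$. After a shift of the decisions and a scaling of the rows, its right-hand side is $e$. The system can then be enforced on $\theta\,\Xi$ iff $\theta z^*\le1$. Thus $1/z^*$ is a multistage version of the flexibility index [27], and losing a factor $\alpha$ in $z$ amounts to shrinking $\Xi$ by $\alpha$.

We call $\xi$ a *vertex scenario* if each $\xi_t$ is a vertex of $\Xi_t$.

**Lemma 1** *A policy that is feasible on the vertex scenarios extends to a feasible policy on $\Xi$ with the same $z$.*

*Proof* Represent each point of $\Xi_t$ as the mean of a random vertex. Draw these vertices independently across stages and average the decisions. The average of $x_t$ depends only on $\xi^t$, and the constraints are preserved by linearity. □

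In particular, $z^*$ is attained. The next definition says what a decision rule method could at best deliver.

**Definition 1** Let $\alpha\ge1$ be a function of the instance. A class of instances admits

1. a *primal $\alpha$-approximation* if every instance has a feasible solution with $z\le\alpha z^*$ whose rules $x_t$ are computed on the vertex scenarios by Boolean circuits of polynomial size;
2. a *dual $\alpha$-approximation* if there is a polynomial-time verifier that accepts only true statements of the form $z^*\ge z$, and every instance has an accepted statement and certificate of polynomial size with $z\ge z^*/\alpha$;
3. a *value $\alpha$-approximation* if a number in $[z^*,\alpha z^*]$ can be computed in polynomial time with an NP oracle.

In the first two cases nothing is required of the time needed to find the policy or the certificate.

### 2.1 Primal approximation

Write $\Xi$ as a product of $p$ polytopes, each of which is observed within a single stage. The sets $\Xi_1,\dots,\Xi_T$ are one such factorization. Let $z_i$ be the optimal value when all factors except the $i$th are replaced by $\{0\}$. This is a two-stage problem. The following bound is the familiar sublinearity argument of [5].

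**Proposition 1** *We have $\max_i z_i\le z^*\le\sum_i z_i\le p\,z^*$. If all factors are simplices, then a linear decision rule is feasible with $z=\sum_i z_i$.*

*Proof* The first and last inequalities hold because every factor contains the origin. The sum of optimal solutions of the $p$ two-stage problems is non-anticipative and feasible in $\mathcal{RP}$, which gives the second. On a simplex the extension in Lemma 1 is affine. □

In particular, linear rules lose at most a factor $k$ on boxes.

### 2.2 Dual approximation

We now use the factors $\Xi_1,\dots,\Xi_T$.

**Proposition 2** *The two-stage problem defining $z_t$ has an optimal policy that is computed on the vertex scenarios by circuits of polynomial size. The number $z_t$ has polynomial size, and every true statement $z_t\ge z$ has an efficiently verifiable certificate of polynomial size.*

*Proof* The decisions $u=(x_0,\dots,x_{t-1})$ are constant. By Farkas' lemma, a pair $(u,z)$ with $z\ge0$ can be completed to a feasible solution iff

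$$y^\top\Big(\sum_{t'<t}A_{t'}x_{t'}+B_t\xi_t\Big)\le z$$

for all vertices $\xi_t$ of $\Xi_t$ and all vertices $y$ of $\{y\ge0: e^\top y=1,\ A_{t'}^\top y=0\ \forall t'\ge t\}$. Each of these inequalities has polynomial size. Hence some optimal $(u,z_t)$ has polynomial size, and at most $\dim u+1$ of the inequalities, together with $z\ge0$, imply $z\ge z_t$ [20, Chapters 7 and 10]. The corresponding pairs $(y,\xi_t)$ form the certificate. Given $(u,z_t)$ and $\xi_t$, the remaining decisions are found by solving one linear program. □

The $z_t$ can thus also be computed by binary search with an NP oracle. Together, the two propositions give our benchmark.

**Theorem 1** *Problem $\mathcal{RP}$ admits primal, dual and value $T$-approximations.*

## 3 Interactive proofs with unreliable coins

Let $\varphi$ be a closed quantified Boolean formula in prenex form with a 3-CNF matrix. Deciding whether $\varphi$ is true is PSPACE-complete [25]. Let $\mathbb F$ be a field whose order $q$ is a power of two.

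We recall Shen's version [23] of the arithmetization in [18, 21]. Let $f_0$ be the product of the cubic polynomials that represent the clauses of the matrix on $0/1$ inputs. For a polynomial $f$ and a variable $u_i$, let $f^0$ and $f^1$ be obtained by setting $u_i$ to $0$ and $1$. Universal quantification, existential quantification and linearization replace $f$ by

$$f^0f^1,\qquad f^0+f^1-f^0f^1,\qquad (1-u_i)f^0+u_if^1,$$

respectively. Eliminate the quantifiers from the inside out, and linearize all variables before each elimination. This gives polynomials $f_0,\dots,f_n$ such that $f_n(0)$ is the truth value of $\varphi$ and

$$f_j(u)=\Phi_j\big(u,\ f_{j-1}(u^{j,0}),\ f_{j-1}(u^{j,1})\big).\tag{3.1}$$

Here $\Phi_j$ is one of the three operations, and $u^{j,b}$ is $u$ with the variable treated in step $j$ set to $b$. By repeating linearization steps we may assume that $n$ bounds the length of $\varphi$ and all total degrees. The number $n$ is polynomial in the length of $\varphi$.

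The usual protocol reduces a claim about $f_j$ to a claim about $f_{j-1}$, and a single manipulated coin can turn a false claim into a true one. We will never discard a claim. All claims at one level are handled together by passing a curve through them, a standard device (cf. [13]). Part (ii) below is a strong form of round-by-round soundness [6].

**Proposition 3** *There are absolute constants $c\ge1$ and $T_0\ge16$ with the following property. Let $T\ge\max\{n,T_0\}$, and let $q$ be the least power of two with $q\ge T^{c+21}$. In time polynomial in $T$ one can construct integers $N_1<\dots<N_T=N\le T^c$ and a set of tests, each involving at most three of $N$ bits, for which (i) and (ii) hold.*

*Here $w\in\{0,1\}^{N_t}$ is called a $t$-string, and it is valid if it passes all tests on the first $N_t$ bits. For $t<T$, the $\log_2q$ bits after position $N_t$ lie among the first $N_{t+1}$ bits. They encode an element of $\mathbb F$, called the $t$th coin.*

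*(i) If $\varphi$ is true, then for every $\rho\in\mathbb F^{T-1}$ there is a valid $T$-string with coins $\rho$ whose first $N_t$ bits depend only on $\rho_1,\dots,\rho_{t-1}$, for each $t$.*

*(ii) If $\varphi$ is false, then every valid $t$-string $w$ has a rank in $\{1,\dots,n\}$ and a set $\mathcal B(w)\subset\mathbb F$ with $|\mathcal B(w)|\le2nT$, such that every valid proper extension of $w$ with the same rank has its $t$th coin in $\mathcal B(w)$.*

*Proof* A *claim at level $j$* is a statement $f_j(u)=a$. The initial list $C_1$ contains only the claim $f_n(0)=1$. In round $t$, for each $j=1,\dots,n$, let $\gamma_j$ be the interpolating curve that visits the points of the level-$j$ claims of $C_t$ at fixed distinct parameter values. If there are no such claims, let $\gamma_j=0$.

The $t$th message consists of univariate polynomials $p_j^0,p_j^1$ of degree at most $2nT$ for $j=1,\dots,n$. Round $t$ is *accepted* if all level-$0$ claims of $C_t$ are true and every claim $f_j(\gamma_j(\sigma))=a$ of $C_t$ with $j\ge1$, visited at parameter $\sigma$, satisfies

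$$a=\Phi_j\big(\gamma_j(\sigma),\,p_j^0(\sigma),\,p_j^1(\sigma)\big).\tag{3.2}$$

For $t<T$ a coin $\rho_t\in\mathbb F$ follows. The list $C_{t+1}$ consists of $C_t$ and the new claims

$$f_{j-1}\big(\gamma_j(\rho_t)^{j,b}\big)=p_j^b(\rho_t),\qquad j=1,\dots,n,\quad b=0,1.$$

Each level has at most $2T$ claims, so the curves have degree less than $2T$.

Provided that $\log_2q\le T$, acceptance of round $t$ is decided by a circuit with fan-in two whose size is bounded by a fixed polynomial in $T$. The $t$th block of bits consists of $\rho_{t-1}$ (if $t>1$), the $t$th message, and the gate values of this circuit. The tests require that all gates are evaluated correctly and that all circuits accept. This defines $c$, and we choose $T_0$ so that $\log_2q\le T$ indeed holds.

If $\varphi$ is true, use the *honest* polynomials $p_j^b(\sigma)=f_{j-1}(\gamma_j(\sigma)^{j,b})$. They have degree at most $2nT$, all claims are true, and (3.2) follows from (3.1). This proves (i).

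If $\varphi$ is false, define the rank of a valid $t$-string $w$ as the lowest level $j$ at which $C_t$ has a false claim. The initial claim is false and the level-$0$ claims are true, so $1\le j\le n$. By (3.1) and (3.2), some $p_j^b$ differs from the honest polynomial. Let $\mathcal B(w)$ be the set of at most $2nT$ points at which these two polynomials agree. If $\rho_t\notin\mathcal B(w)$, then a false claim at level $j-1$ enters the list and stays there. Every valid extension with this coin then has a smaller rank. □

## 4 Robust programs with polyhedral uncertainty

We now build a robust program in which nature announces strings and the decision maker bets on the next coin. The parameters $n,T,q,N$ are those of Proposition 3.

### 4.1 A betting game

Consider a finite set of *registers*, that is, variables with finite ranges, which includes bits $X_1,\dots,X_N$. A *condition* is a set of registers with a list of permitted joint values. The conditions always include the tests of Proposition 3 and, for each coin, a vacuous condition on its bits. We write $R_t$ for the tuple of registers holding the $t$th coin.

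For every condition and every register we introduce a *table*. It is a probability distribution on those joint values of the condition's registers and the extra register that satisfy the condition. Let $Y$ be the possibly empty polytope of all collections $y$ of tables in which any two tables have the same marginal on their common registers. This is a relaxation of Sherali–Adams type [24]. If an event $E$ involves only registers of one table, then its probability $\mathbb P_y(E)$ is well defined and linear in $y$. There need not be a joint distribution of all registers.

**Lemma 2** *Let $g_t(y,\xi_t)$, $t=1,\dots,T$, be rational bilinear functions. In time polynomial in the explicit description of the tables, the $g_t$ and the $\Xi_t$, one can construct an instance of $\mathcal{RP}$ with the following property. The decisions $x_1,\dots,x_{T-1}$ lie in $\mathbb R^{\mathbb F}$, and for a given scenario some $x_T$ satisfies the constraints iff*

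$$\sum_{t=1}^Tg_t(y,\xi_t)+\sum_{t=1}^{T-1}\sum_{a\in\mathbb F}x_{t,a}\Big(\frac1q-\mathbb P_y(R_t=a)\Big)\le z\qquad\forall\,y\in Y.\tag{4.1}$$

*Proof* Let $M$ be the number of tables. Write the equalities between marginals, including those between total masses, as $A_T^\top y=0$. Then $Y=\{y\ge0:A_T^\top y=0,\ e^\top y=M\}$. Since $1=e^\top y/M$ on $Y$, we can choose $A_0=0$, $A_1,\dots,A_{T-1}$ and the $B_t$ so that the left side of (4.1) equals $y^\top h/M$, where $h=\sum_{t<T}A_tx_t+\sum_tB_t\xi_t$. By Farkas' lemma, $A_Tx_T+h\le ze$ is solvable iff $y^\top h\le Mz$ for all $y\in Y$. □

The decision $x_t=K\mathbf 1_S$ is a bet on $R_t\in S$. It has the *price* $K|S|/q$ and the *return* $K\,\mathbb P_y(R_t\in S)$.

### 4.2 Dual bound for true formulas

We call the construction *faithful* if two requirements are met. First, every valid $T$-string $w$ extends to values of all registers that satisfy all conditions. Let $y(w)\in Y$ consist of the corresponding point masses. Second, there are outcomes $\xi_t(w)\in\Xi_t$, depending only on the first $N_t$ bits of $w$, with $g_t(y(w),\xi_t(w))=1$.

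**Proposition 4** *If $\varphi$ is true and the construction is faithful, then $z^*\ge T$.*

*Proof* Fix a feasible policy. Draw $\rho$ uniformly from $\mathbb F^{T-1}$, and let $w$ be the string of Proposition 3(i). Apply (4.1) to $y(w)$ and the outcomes $\xi_t(w)$. The first sum equals $T$. The decision $x_t$ depends only on $\rho_1,\dots,\rho_{t-1}$ and is thus independent of $\rho_t$. Hence the second sum has mean zero. □

*Remark 1* In the terminology of [16], this proof selects a distribution on $\Xi$ together with a nonlinear dual decision rule.

### 4.3 Primal bound for false formulas

In the rest of this section there are no further registers or conditions. We set

$$\Xi_t=\{(\lambda,\zeta)\in\mathbb R\times\mathbb R^{N_t}:\ 0\le\zeta_i\le\lambda\le1\ \ \forall i\},$$

$$g_t\big(y,(\lambda,\zeta)\big)=\lambda-2\sum_{i\le N_t}\big[\zeta_i\,\mathbb P_y(X_i=0)+(\lambda-\zeta_i)\,\mathbb P_y(X_i=1)\big].$$

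The vertices of $\Xi_t$ are the origin and the points $(1,w)$ for $t$-strings $w$. At the latter, $g_t=1-2\sum_i\mathbb P_y(X_i\ne w_i)$. The construction is therefore faithful.

**Proposition 5** *If $\varphi$ is false, then $z^*\le n+1$.*

*Proof* By Lemma 1 we need only consider vertex scenarios. For $t<T$, set $x_t=2T\,\mathbf 1_{\mathcal B(w^t)}$ if $\xi_t=(1,w^t)$ with $w^t$ valid, and $x_t=0$ otherwise. The total price is at most $4nT^3/q\le1$.

Fix $y\in Y$, and let $S$ be the set of stages with $g_t>0$. For $t\in S$ we have $\xi_t=(1,w^t)$ and

$$\sum_{i\le N_t}\mathbb P_y(X_i\ne w^t_i)<\tfrac12 .$$

A union bound in the table of each test shows that $w^t$ is valid. Moreover, $w^t$ lists the most likely values of the bits, so $w^{t'}$ extends $w^t$ whenever $t<t'$ lie in $S$.

If $|S|\le n$, then $\sum_tg_t\le n$. Otherwise there are $t<t'$ in $S$ whose strings have the same rank. The $t$th coin of $w^{t'}$ then lies in $\mathcal B(w^t)$, and $R_t$ equals this coin with probability above $1/2$. The return of the $t$th bet thus exceeds $T\ge\sum_tg_t$. In both cases (4.1) holds with $z=n+1$. □

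Choosing $T$ polynomial in $n$ with $T^\varepsilon>n+1$ yields the first hardness result.

**Theorem 2** *For every $\varepsilon\in(0,1)$, approximating the optimal value of $\mathcal{RP}$ within a factor $T^{1-\varepsilon}$ is PSPACE-hard under polynomial-time reductions.*

## 5 Robust programs with box uncertainty

The argument of Section 4 uses the asymmetry of $\Xi_t$: a poor guess has a negative payoff, which nature cannot reverse. With a centered cube, every correlation between $\xi_t$ and $y$ can be turned into a gain. We therefore need an encoding in which even a payoff of order $1/T$ identifies a short list of valid strings.

### 5.1 Polynomial encoding

Fix integers $1\le v\le T$ and $2\le d\le T$ with $d^v\ge T^c$, and put $s=vd\le T^2$. Choose $H\subset\mathbb F$ with $|H|=d$, and identify $1,\dots,N$ with distinct points of $H^v$. For a $t$-string $w$, let $\hat w:\mathbb F^v\to\mathbb F$ be the unique polynomial of degree less than $d$ in each variable that equals $w_i$ at $i\le N_t$ and vanishes on the rest of $H^v$. Its total degree is less than $s$.

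We add registers $Z_t(u)$ with range $\mathbb F$ for $t=1,\dots,T$ and $u\in\mathbb F^v$, with two exceptions. For $i\le N_t$ the register $Z_t(i)$ is $X_i$, and for the other $u\in H^v$ the range of $Z_t(u)$ is $\{0\}$. For each $t$ and each line $L\subset\mathbb F^v$ we add a condition. It requires that $Z_t|_L$ is a polynomial of degree less than $s$, and of degree less than $d$ if $L$ is parallel to an axis. The total size of the tables is $q^{O(s)}$.

Let $\chi$ range over the $q$ additive characters of $\mathbb F$, which take the values $\pm1$. The set $\Xi_t$ is the cube $[-1,1]^{q^{v+1}}$ with coordinates $\xi_t(r,\chi)$, $r\in\mathbb F^v$. We define

$$\phi_r(a)=\frac1q\sum_\chi\xi_t(r,\chi)\chi(a),\qquad g_t(y,\xi_t)=\mathbb E_r\sum_{a\in\mathbb F}\phi_r(a)\,\mathbb P_y\big(Z_t(r)=a\big),$$

where $\mathbb E_r$ averages over $\mathbb F^v$. Given a valid $T$-string with prefixes $w^t\in\{0,1\}^{N_t}$, set $Z_t=\hat w^t$ and $\xi_t(r,\chi)=\chi(\hat w^t(r))$. Then $\phi_r(\hat w^t(r))=1$, so the construction is faithful.

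For $y\in Y$, the *weight* of a $t$-string $w$ is

$$\nu_y(w)=\mathbb E_r\,\mathbb P_y\big(Z_t(r)=\hat w(r)\big).$$

### 5.2 Decoding a scenario

We use the following Johnson-type bound.

**Lemma 3** *Let $\Omega$ be $\mathbb F^v$ or a line in it, and let $S_u\subset\mathbb F$ with $|S_u|\le T^2$ for $u\in\Omega$. If $T^{-5}/4\le\beta\le1$, then fewer than $2T^2/\beta$ polynomials $P$ on $\Omega$ of degree less than $s$ satisfy $P(u)\in S_u$ on at least a fraction $\beta$ of $\Omega$.*

*Proof* Suppose that there are $J=\lceil2T^2/\beta\rceil$ such polynomials. Any two agree on at most a fraction $s/q$ of $\Omega$. Inclusion–exclusion for the sets $\{(u,P(u)):P(u)\in S_u\}$ gives

$$T^2\ge J\beta-\binom J2\frac sq\ge2T^2-\frac{48\,T^{16}}{q}>T^2,$$

a contradiction. □

The next result is the key step. Its list does not depend on $y$, so the decision maker can act on it in stage $t$.

**Proposition 6** *For every $t$ and $\xi_t\in\Xi_t$ there is a set $\mathcal D_t$ of at most $T^8$ valid $t$-strings such that*

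$$g_t(y,\xi_t)\le\frac2T+\sum_{w\in\mathcal D_t}\nu_y(w)\qquad\forall\,y\in Y.$$

*Remark 2* Singling out one polynomial on every line through its value at one point is an idea from the list decoding of Reed–Muller codes [1, 26]. Here the value is fixed by conditioning the tables.

*Proof (Proof of Proposition 6)* Write $Z=Z_t$, $\eta=T^{-5}$ and $\delta=T^{-4}$. We have $|\phi_r|\le1$, and Parseval's identity gives $\sum_a\phi_r(a)^2\le1$. The sets $S_r=\{a:\phi_r(a)>1/T\}$ therefore have at most $T^2$ elements, and

$$g_t(y,\xi_t)\le\frac1T+\mathbb E_r\,\mathbb P_y\big(Z(r)\in S_r\big).\tag{5.1}$$

Let $\mathcal D_t$ consist of the valid $t$-strings $w$ with $\hat w(u)\in S_u$ on at least a fraction $\eta/4$ of $\mathbb F^v$. For a line $L$, let $\mathcal P_L$ consist of the polynomials $p$ on $L$ of degree less than $s$ with $p(u)\in S_u$ on at least a fraction $\eta$ of $L$. By Lemma 3, $|\mathcal D_t|\le8T^7\le T^8$ and $|\mathcal P_L|\le2T^7$.

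We say that $p$ is *isolated at* $r\in L$ if $p\in\mathcal P_L$ and no other member of $\mathcal P_L$ has the same value at $r$. For fixed $L$ and $p$, consider the fraction of points $r\in L$ at which $p(r)\in S_r$ but $p$ is not isolated. It is below $\eta$ if $p\notin\mathcal P_L$, and it is at most $2T^7s/q\le\eta$ otherwise. Fix $y\in Y$. Averaging over a uniform point $r$ and a uniform line $L\ni r$ gives

$$\mathbb E_{r,L}\,\mathbb P_y\big(Z(r)\in S_r,\ Z|_L\text{ is not isolated at }r\big)\le\eta.\tag{5.2}$$

Consider the pairs $(r,a)$ with $a\in S_r$ and $\mathbb P_y(Z(r)=a)>0$, and assign to each the mass $q^{-v}\mathbb P_y(Z(r)=a)$. Call such a pair *good* if

$$\mathbb E_{L\ni r}\,\mathbb P_y\big(Z|_L\text{ is not isolated at }r\ \big|\ Z(r)=a\big)\le\delta .$$

By (5.2), the pairs that are not good have total mass at most $\eta/\delta=1/T$. We will show that every good pair satisfies $a=\hat w(r)$ for some $w\in\mathcal D_t$. The good pairs then have mass at most $\sum_{w\in\mathcal D_t}\nu_y(w)$, and the claim follows from (5.1).

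Fix a good pair $(r,a)$. Condition on $Z(r)=a$ all tables whose extra register is $Z(r)$. This yields consistent distributions $\mathbb P'$, one for each condition. Let $P(u)$ be a most likely value of $Z(u)$ under $\mathbb P'$, and put $\pi(u)=\mathbb P'(Z(u)\ne P(u))$. Then $P(r)=a$ and $\pi(r)=0$.

On each line $L\ni r$, at most one polynomial $p_L$ with $p_L(r)=a$ is isolated at $r$. The lines through $r$ partition the remaining points, so goodness implies $\mathbb E_u\pi(u)\le\delta$.

To obtain a bound at every point, fix distinct nonzero $\sigma_1,\dots,\sigma_s\in\mathbb F$. For all $u,b\in\mathbb F^v$, the line conditions make $Z(u)$ a function of the values $Z(u+\sigma_jb)$. Hence $\pi(u)\le\sum_j\pi(u+\sigma_jb)$. Averaging over $b$ shows that

$$\pi(u)\le s\delta\le T^{-2}\qquad\forall\,u\in\mathbb F^v .$$

It follows that any $T+1$ or fewer of the registers $Z(u)$ that belong to one condition take their values $P(u)$ simultaneously with positive probability.

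Apply this to any $d+1$ points of an axis-parallel line. We find that $P$ has degree less than $d$ in each variable. By the ranges of the registers on $H^v$, we have $P=\hat w$ for a $t$-string $w$. Applying the same observation to the tests shows that $w$ is valid.

Finally, by goodness, at least half of the lines $L\ni r$ satisfy $\mathbb P'(Z|_L=p_L)>1/2$. On these lines $P|_L=p_L\in\mathcal P_L$. The number of points $u$ with $P(u)\in S_u$ is therefore at least

$$\frac12\cdot\frac{q^v-1}{q-1}\,(\eta q-1)\ge\frac\eta4\,q^v .$$

Thus $w\in\mathcal D_t$ and $a=\hat w(r)$, as required. □

### 5.3 Primal bound for false formulas

Although $y$ need not come from a distribution on strings, the weights behave almost like probabilities of prefixes. An *antichain* is a set of strings none of which is a proper prefix of another.

**Proposition 7** *Let $y\in Y$ and $\kappa=T^{-19}$.*

*(i) If $t<t'$ and the $t'$-string $w$ has $t$th coin $a$, then $\nu_y(w)\le\mathbb P_y(R_t=a)+\kappa$.*

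*(ii) Every antichain of at most $T^9$ strings, possibly from different stages, has total weight at most $2$.*

*Proof* Let $w$ be a $t'$-string and $i\le N_{t'}$. Consider a line through $i$. If $X_i\ne w_i$, then $Z_{t'}$ and $\hat w$ are different polynomials on this line, and they agree on at most a fraction $s/q$ of its points other than $i$. Averaging over the lines and summing over $i$ gives

$$\sum_{i\le N_{t'}}\mathbb E_r\,\mathbb P_y\big(Z_{t'}(r)=\hat w(r),\ X_i\ne w_i\big)\le\frac{Ns}q\le\kappa.\tag{5.3}$$

A union bound in the table containing $R_t$ and $Z_{t'}(r)$ now proves (i).

For (ii), let the $(t+1)$-string $w'$ extend the $t$-string $w$. Fix $r$, and put

$$\psi(u)=\mathbb P_y\big(Z_{t+1}(r)=\hat w'(r),\ Z_t(u)\ne\hat w(u)\big).$$

If $Z_t$ differs from $\hat w$ somewhere on an axis-parallel line, then it differs at one of the $d$ points of that line whose varying coordinate lies in $H$. Using this for one coordinate after the other gives $\psi(u)\le\sum_{u'\in H^v}\psi(u')=\sum_{i\le N_t}\psi(i)$. With $u=r$, inequality (5.3) yields

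$$\mathbb E_r\,\mathbb P_y\big(Z_{t+1}(r)=\hat w'(r),\ Z_t(r)\ne\hat w(r)\big)\le\kappa .$$

Now let $\mathcal C$ be a set of $(t+1)$-strings extending $w$. The polynomials of any two of them agree on at most a fraction $s/q\le\kappa$ of the points $r$. By inclusion–exclusion,

$$\sum_{w'\in\mathcal C}\nu_y(w')\le\nu_y(w)+|\mathcal C|\kappa+\binom{|\mathcal C|}2\kappa\le\nu_y(w)+|\mathcal C|^2\kappa.\tag{5.4}$$

The same bound holds for sets of $1$-strings if $w$ is the empty string and has weight $1$.

The prefixes of the members of the antichain at the lengths $0,N_1,\dots,N_T$ form a tree whose leaves are the members. Each level has at most $T^9$ nodes. Summing (5.4) over the internal nodes bounds the total weight of the leaves by $1+T\cdot T^{18}\kappa=2$. □

**Proposition 8** *If $\varphi$ is false, then $z^*\le2n+4$.*

*Proof* After observing $\xi_t$, $t<T$, the decision maker selects

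$$x_t=T^9\,\mathbf 1_{\mathcal B_t},\qquad\text{where}\quad\mathcal B_t=\bigcup_{w\in\mathcal D_t}\mathcal B(w).$$

This policy is non-anticipative. Its total price is at most $T\cdot T^9\cdot T^8\cdot2nT/q\le1$.

Fix a scenario and $y\in Y$. The sets $\mathcal D_t$ contain at most $T^9$ strings in total. Call $w\in\mathcal D_{t'}$ *lucky* if its $t$th coin lies in $\mathcal B_t$ for some $t<t'$. By Proposition 7(i), the lucky strings have total weight at most

$$T^9\Big(\sum_{t<T}\mathbb P_y(R_t\in\mathcal B_t)+\kappa\Big),$$

which exceeds the total return of the bets by at most $1$.

By Proposition 3(ii), the remaining strings of any one rank form an antichain. By Proposition 7(ii), the $n$ ranks together have weight at most $2n$. Proposition 6 now bounds $\sum_tg_t$ by $2+2n+1$ plus the total return. Adding the price and subtracting the return shows that (4.1) holds with $z=2n+4$. □

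We collect the results of this section in our main theorem.

**Theorem 3** *Let $T\ge\max\{n,T_0\}$, $1\le v\le T$ and $2\le d\le T$ with $d^v\ge T^c$. In time $T^{O(vd)}$ one can construct from $\varphi$ a $T$-stage instance of $\mathcal{RP}$ with $\Xi=[-1,1]^k$ and $k=T^{O(v)}$ such that*

$$z^*\ge T\quad\text{if }\varphi\text{ is true},\qquad z^*\le2n+4\quad\text{if }\varphi\text{ is false}.$$

*In particular, for every $\varepsilon\in(0,1)$, approximating $z^*$ within $T^{1-\varepsilon}$ on centered cubes is PSPACE-hard under reductions that run in time $n^{O(\log n)}$.*

*Proof* Combine Lemma 2 with Propositions 4 and 8. For the last statement take $d=2$, $v=\lceil c\log_2T\rceil$ and a sufficiently large $T$ that is polynomial in $n$. □

## 6 Consequences for decision rules

The value of a PSPACE-hard problem is not only hard to compute. Unless complexity classes collapse, it cannot be certified concisely from either side. We now show that this makes the exponent in Theorem 1 best possible. In the time bounds below, $n$ denotes the input length.

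**Theorem 4** *Let $\varepsilon\in(0,1)$, and let 'approximation' refer to any one of the three notions in Definition 1.*

*(i) If $\mathcal{RP}$ admits a $T^{1-\varepsilon}$-approximation, then $\mathrm{PSPACE}=\Sigma_2^p$. A dual approximation even implies $\mathrm{PSPACE}=\mathrm{NP}$.*

*(ii) If the instances with $\Xi=[-1,1]^k$ admit a $T^{1-\varepsilon}$-approximation, then $\mathrm{PSPACE}\subset\Sigma_2\mathrm{TIME}(n^{O(\log n)})$.*

*(iii) If these instances admit a $k^\gamma$-approximation for every $\gamma>0$, then $\mathrm{PSPACE}\subset\Sigma_2\mathrm{TIME}(2^{n^\delta})$ for every $\delta>0$.*

*Proof* Consider an instance from Section 4 or 5 and a factor $\alpha$ with $\alpha(2n+4)\le T-1$.

A value $\alpha$-approximation decides $\varphi$ in polynomial time with an NP oracle. Given a dual $\alpha$-approximation, $\varphi$ is true iff some statement $z^*\ge z$ with $z>2n+4$ has an accepted certificate of polynomial size.

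Given a primal $\alpha$-approximation, $\varphi$ is false iff there exist circuits of polynomial size for $x_0,\dots,x_T$ that satisfy the constraints with $z=T-1$ for all vertex scenarios. The 'if' part follows from Lemma 1 and Proposition 4. This condition is in $\Sigma_2^p$.

All of these bounds are polynomial in the size of the instance. Since PSPACE is closed under complement, it remains to choose the parameters. For (i) use Section 4 with $T$ a large polynomial in $n$. For (ii) use the last statement of Theorem 3.

For (iii) take $T=n^2$, a large constant $v$ and $d=\lceil T^{c/v}\rceil$. Then $k=n^{O(v)}$, so $\alpha=k^\gamma\le\sqrt n$ for small $\gamma$. The instance has size $2^{O(n^{2c/v}\log n)}$, and $v$ is arbitrary. □

Theorem 4 applies to any family of primal or dual rules that have polynomial size and can be evaluated or verified in polynomial time. This includes polynomial rules of fixed degree, liftings of polynomial dimension, and policies that re-solve a linear program in each stage. It remains valid if the basis functions, or the distribution underlying the dual bound, are optimized for each instance at unlimited cost.

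The theorem is a worst-case statement and does not preclude small gaps in structured models such as the inventory problem of [16]. It also makes no claim about expected-cost problems with complete recourse.

*Remark 3* Suppose that $\Xi_t=[0,1]$ for all $t$. Then the factor $T$ is achieved by linear rules, which can be optimized in polynomial time [2]. No polynomial-time algorithm approximates $z^*$ within $T^{1-\varepsilon}$ on this class unless P = NP.

To see this, take a graph on $\{1,\dots,T\}$ with at least one edge. Apply the construction of Lemma 2 without bets, with one bit per vertex, one condition $X_tX_{t'}=0$ per edge, and $g_t=\xi_t(2\mathbb P_y(X_t=1)-1)$. The vertices with $g_t>0$ form an independent set, so $z^*$ is the independence number. The claim now follows from [29].

Two questions remain open. We do not know whether the reduction for centered cubes can be made polynomial. We also do not know the best exponent of $k$ on cubes. It is at most one by Proposition 1, and it is positive by Theorem 4(iii) unless the inclusion stated there holds.
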